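# Entailment for lists with sequence contents and reversal: decidability for positive consequents over infinite data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reynolds specifies list programs by symbolic heaps in which each list carries the sequence of its contents. Sequences are related by concatenation and reversal, and pointers, items and sequences may be existentially quantified. We prove that entailment between such assertions on singly linked lists is decidable in elementary time, under two assumptions. First, the data domain is infinite. Second, the consequent is positive: its quantified variables occur in no disequation, except between pointers anchored in the heap. The word equations on both sides are arbitrary. Regular constraints may be added if they test only a partition of the data into finitely many infinite classes, with all addresses in one class. The proof shows that an invalid entailment has a countermodel of elementary size. Allowing a finite class, or unrestricted disequations, makes the problem undecidable.

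## I. Introduction

Separation logic [2] describes both the shape and the contents of a data structure. Its standard example is in-place list reversal, whose loop invariant is

$$\exists\alpha\exists\beta.\ \big(\mathtt{ls}(x,\mathbf{nil},\alpha)*\mathtt{ls}(y,\mathbf{nil},\beta)\big)\land \alpha_0^\dagger==\alpha^\dagger\circ\beta. \tag{1}$$

Here $\mathtt{ls}(x,y,\alpha)$ is a list segment with contents $\alpha$, $\circ$ is concatenation, and $\dagger$ is reversal. Checking a proof written in this style means checking entailments between assertions like (1).

Cao, Zhang, Jin, Cao and Wang [1] start from (1) and introduce sequence-heap separation logic (SeqSL), in which heap cells store sequences. They reduce its propositional fragment to word equations. That fragment has no lists, no reversal and no quantifiers, so it does not contain (1).

The main obstacle is the existential quantifier in the consequent. Non-entailment has the prefix $\exists^*\forall^*$ over sequences, which [1] places on the undecidable side by appeal to results on word equations. Those results concern finite alphabets, whereas the items of SeqSL form an infinite set.

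In this paper we show that **over infinite data, entailment between existentially quantified list assertions is decidable when the consequent is positive**. Positivity restricts only disequations on quantified variables (Definition III.3). Items may also be divided into finitely many *colours*, which regular constraints can test. All addresses share one colour. Our results are as follows.

- If every colour is infinite, an invalid entailment with a positive consequent has a **countermodel of elementary size**, and such entailments are decidable in elementary time (Theorem IV.1).
- If every colour is infinite and there is no heap, decidability extends to consequents with **any quantifier prefix** and no disequations (Corollary IV.1).
- The problem is **undecidable** if some colour is finite, or if positivity is dropped (Theorem V.1).

The difficulty lies in shortening a counterexample. The shorter words must still satisfy the antecedent, and they must not acquire a witness for the consequent. We give three shortening operations. For each, we lift every witness for the shorter words to a witness for the original words.

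Section II fixes notation and states the results that we use. Section III defines the assertions. Section IV proves decidability, and Section V proves undecidability. Section VI concludes.

**Related work.** Entailment is decidable for list segments without contents [3], also with existential quantifiers [4], and for a class of inductive predicates of bounded treewidth [5]. There are decidable extensions with constraints on data [6], [7], while general combinations of inductive predicates with theories are undecidable [8]. The decidable fragments in these works have no word equations between contents.

Satisfiability of word equations is decidable [9], also with reversal and regular constraints [10], and over infinite alphabets [11]. It is undecidable with length equalities [12], so these cannot be added to our assertions.

Over finite alphabets, already the positive $\forall\exists$ theory is undecidable [13]–[16]. Over an infinite alphabet, the $\exists\forall^2\exists^3$ theory is undecidable [18], but Vazhenin and Rozenblat proved the positive theory decidable [17]. Their theorem is the closest to ours. It has neither reversal nor regular constraints. It also does not cover entailment, because an equation in the antecedent is a negated atom.

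TABLE I. Decidability of problems on sequences

| Problem | Alphabet | Reversal and regular constraints | Status |
|---|---|---|---|
| existential theory | finite | yes | decidable [10] |
| positive $\forall\exists$ theory | finite, at least two letters | no | undecidable [13], [14] |
| positive theory | infinite | no | decidable [17] |
| $\exists\forall^2\exists^3$ theory | infinite | no | undecidable [18] |
| list entailment, positive consequent | all colours infinite | yes | decidable (Theorem IV.1) |
| list entailment, positive consequent | some colour finite | yes | undecidable (Theorem V.1) |

Our shortening operations build on known ideas:

- Fresh letters stand for universal variables in [19] and [17].
- Factors of a minimal solution cross a cut, as in Plandowski and Rytter [20].
- Long powers are removed by linear arithmetic, as in Bulitko's lemma (see [21]).
- Words are factorized by windows of a fixed length, as in Plandowski [22].
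- Dahmani and Guirardel [23] obtain a shorter solution from a repeated configuration.

What we add is the lifting of witnesses through these operations, in the presence of reversal and regular constraints.

## II. Preliminaries

### A. Items, colours and words

Let $D$ be a countable set of *items*. It contains an infinite set $\mathrm{Loc}$ of locations and two items $\mathbf{nil},\#\notin\mathrm{Loc}$. We fix a partition of $D$ into finitely many nonempty *colours*. One of them is the *address colour* $\mathrm{Loc}\cup\{\mathbf{nil},\#\}$.

The model of [1] corresponds to a single colour with $\mathrm{Loc}=\mathbb N$. Further colours describe tests, such as sign or parity, on values that are not addresses.

A word is a finite sequence of items. For $0\le i\le j\le|w|$, the interval $[i,j]$ is an *occurrence* of the factor $w(i+1)\cdots w(j)$. A word has *period* $q\ge1$ if $w(i)=w(i+q)$ whenever both sides are defined.

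A *regular constraint* is given by a finite automaton that reads the colours of a word. Being nonempty and having length one are examples.

A *renaming* is a colour-preserving map $D\to D$, not necessarily injective, applied to words item by item. It commutes with concatenation and reversal and preserves regular constraints.

A bound is *elementary* if it is at most a tower of exponentials of fixed height.

### B. Results that we use

**Fact II.1** ([10]). Over a finite alphabet given in the input, satisfiability of positive Boolean combinations of word equations with reversal and regular constraints is in PSPACE.

**Fact II.2** ([24]). Presburger arithmetic has quantifier elimination in elementary time.

Consequently, if a Presburger formula defines a finite set of tuples, their entries are bounded by an elementary function of its size. To see this, project to one coordinate and eliminate the quantifiers. The resulting formula is periodic beyond its constants.

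**Fact II.3** ([16]). A *pattern* is a word over $\{0,1\}$ and variables. Its language consists of the words obtained by substituting possibly empty binary words for the variables. Inclusion between the languages of two patterns is undecidable.

## III. List assertions with sequence contents

### A. Definition of list assertions

**Definition III.1 (Syntax).** Let $d$ range over items, $x$ over item variables, $\alpha$ over sequence variables, and $L$ over regular constraints.

$$
\begin{aligned}
\text{item terms}\quad t_x&::=d\mid x\\
\text{terms}\quad t&::=\varepsilon\mid t_x\mid\alpha\mid t\circ t\mid t^\dagger\\
\text{literals}\quad \lambda&::=t==t\mid t\ne t\mid t\in L\\
\text{spatial atoms}\quad A&::=t_x\mapsto t\mid\mathtt{ls}(t_x,t_x,t)
\end{aligned}
$$

A *pure formula* is built from literals by $\land$, $\lor$ and $\exists$. A *symbolic heap* is a formula

$$\exists\bar y.\ \Pi\land(A_1*\cdots*A_m),$$

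where $\Pi$ is a conjunction of literals and $\bar y$ may contain variables of both sorts. For $m=0$ the spatial part is $\mathbf{emp}$. An *assertion* is a finite disjunction of symbolic heaps. The colour of each constant is part of the input.

**Definition III.2 (Semantics).** A model consists of an assignment $\sigma$ and a finite partial map $h:\mathrm{Loc}\rightharpoonup D^*$. Literals do not depend on $h$, and $*$ splits $h$ into disjoint parts.

The atom $x\mapsto t$ holds if $h$ is the single cell at $\sigma(x)$ with contents $\sigma(t)$.

Let $\sigma(t)=d_1\cdots d_k$. The atom $\mathtt{ls}(x,y,t)$ holds if there are pairwise distinct $l_1,\dots,l_{k+1}$ with

$$l_1=\sigma(x),\quad l_{k+1}=\sigma(y),\quad \mathrm{dom}(h)=\{l_1,\dots,l_k\},\quad h(l_i)=l_{i+1}d_i.$$

We write $\varphi\vDash\psi$ if every model of $\varphi$ satisfies $\psi$. The *size* of a model counts its cells, their contents and the values of the free variables.

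**Definition III.3 (Positivity).** The *anchored* terms of a symbolic heap form the least set of item terms that

- contains the constants, the free item variables and the left sides of points-to atoms, and
- contains both ends of a list atom whenever it contains one.

An assertion is *positive* if each of its disequations either has no bound variable or relates two anchored terms. A pure formula is *positive* if none of its disequations has a bound variable.

### B. Expressiveness of positive assertions

Invariant (1) is positive. So the entailments that establish and preserve it fall under Theorem IV.1.

The heap need not determine the quantified variables. For example,

$$
\begin{aligned}
&\mathtt{ls}(x,\mathbf{nil},\beta)\land\alpha\circ\beta==\beta^\dagger\circ\alpha\\
\vDash\ &\exists y\exists\gamma\exists\delta.\ \big(\mathtt{ls}(x,y,\gamma)*\mathtt{ls}(y,\mathbf{nil},\delta)\big)\land\gamma==\gamma^\dagger\land\delta==\delta^\dagger
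\end{aligned}
$$

says that a list whose contents are conjugate to their reversal splits into two palindromic segments. The split point is not named in the antecedent.

Positive assertions also express the membership and segment predicates of [1], and variable-length cells such as $x\mapsto\alpha\circ\#\circ\beta$.

## IV. Decidable fragments

The main result of the paper is the following.

**Theorem IV.1.** Suppose that every colour is infinite. Let $\varphi$ be an assertion and $\psi$ a positive assertion. If $\varphi\nvDash\psi$, there is a countermodel whose size is elementary in $|\varphi|+|\psi|$. Whether $\varphi\vDash\psi$ is decidable in elementary time.

Its core is the case without heaps.

**Theorem IV.2.** Suppose that every colour is infinite. The same two conclusions hold for a pure formula $\varphi$ and a positive pure formula $\psi$.

We proceed in four steps.

1. Define *reducts*, which turn counterexamples into counterexamples (Subsection A).
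2. Show that a shortest reduct has no long unconstrained factor and no high power (Subsections B and C).
3. Bound its length by comparing two scales (Subsection D).
4. Deduce Theorems IV.2 and IV.1 (Subsections E and F).

### A. Families and reducts

In Subsections A–D, finite colours are allowed. Fix a morphism $\mu:D^*\to S$ to a finite monoid. We assume that $\mu(w)$ depends only on the colours of $w$, and that it determines

- $\mu(w^\dagger)$,
- $\min(|w|,2)$, and
- whether $w$ contains an item of a finite colour.

Finitely many regular constraints are always recognized by such a morphism, with $|S|$ elementary. Take a product $\mu_0$ of transition monoids that recognizes the constraints and the last two properties. Then put $\mu(w)=(\mu_0(w),\mu_0(w^\dagger))$, with the opposite multiplication in the second coordinate.

Fix also finite index sets $X\subseteq Y$ with $|Y|=n$, and an involution $x\mapsto\bar x$ of $Y$ that preserves $X$.

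**Definition IV.1 (Family).** A *family* $u$ on $X$ or $Y$ assigns a word $u_x$ to each index, with $u_{\bar x}=u_x^\dagger$. A *factor of $u$* is a factor of one of its words. The *length* of $u$ is $\sum_x|u_x|$.

An *equation* of $u$ is a triple $(x,y,z)$ with $u_xu_y=u_z$. Its *junction* is the position $|u_x|$ in $u_z$. An occurrence $[i,j]$ in $u_z$ *crosses* the junction if $i<|u_x|<j$.

For families on the same set, write $u\to v$ if every equation of $u$ is an equation of $v$, and $\mu(u_x)=\mu(v_x)$ for all $x$. An *extension* of a family on $X$ is a family on $Y$ that agrees with it on $X$.

**Definition IV.2 (Reduct).** Let $u,u'$ be families on $X$. Then $u'$ is a *reduct* of $u$ if

- **(R1)** $u\to u'$;
- **(R2)** $u'_x=u_x$ whenever $|u_x|\le1$;
- **(R3)** for every extension $v'$ of $u'$ there is an extension $v$ of $u$ with $v'\to v$.

Conditions (R1) and (R2) will preserve the antecedent. Condition (R3) will preserve the failure of the consequent.

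Call $u$ *admissible* if its words of length at least two contain only items of infinite colours.

**Theorem IV.3.** Every admissible family on $X$ has a reduct whose length is bounded by an elementary function of $n$ and $|S|$.

Being a reduct is reflexive and transitive, and reducts of admissible families are admissible. Call a family *irreducible* if it is admissible and has no shorter reduct. It suffices to bound the length of irreducible families.

### B. Free segments

The *profile* of a word $w$ is the set

$$\{(\mu(w_1),\dots,\mu(w_{2n+3})) : w=w_1\cdots w_{2n+3}\}.$$

It depends only on the colours of $w$ and determines $\mu(w)$. There are at most $N=2^{|S|^{2n+3}}$ profiles.

Since $\mu$ tells which pieces are empty, the profile of $wa$ is determined by the profile of $w$ and the item $a$. We may therefore delete the part between two prefixes with equal profiles. Hence every profile belongs to a word of length at most $N$.

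A *template* $\hat u$ is a family on $X$ over the alphabet $D\cup\{\Box,\Box^\dagger\}$, where reversal exchanges the two new symbols. Substituting $b$ for $\Box$ and $b^\dagger$ for $\Box^\dagger$ gives a family $\hat u[b]$.

**Lemma IV.1.** Let $b$ and $b'$ have the same profile. Suppose that the items of $b'$ are pairwise distinct and do not occur in $\hat u$. Then for every extension $v'$ of $\hat u[b']$ there is an extension $v$ of $\hat u[b]$ with $v'\to v$.

*Proof.* If $b'$ is empty, so is $b$, and we take $v=v'$.

Otherwise, call an item of $b'$ *exposed* if it is the first or last item of $b'$ or of some $v'_y$. The last item of $v'_y$ is the first item of $v'_{\bar y}$, so at most $n+2$ items are exposed. Write

$$b'=a_1w_1a_2\cdots w_{k-1}a_k,$$

where $a_1,\dots,a_k$ are the exposed items. Equality of profiles gives a factorization

$$b=\tilde a_1\tilde w_1\tilde a_2\cdots\tilde w_{k-1}\tilde a_k$$

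with the same $\mu$-values, piece by piece. In particular, each $\tilde a_j$ is an item, and $\tilde w_j$ is empty if $w_j$ is.

Define a map $\tau$ on words by the following simultaneous replacements.

- Replace every $a_j$ by $\tilde a_j$.
- In every occurrence of $a_jw_ja_{j+1}$ with $w_j\ne\varepsilon$, replace $w_j$ by $\tilde w_j$.
- In every occurrence of $a_{j+1}w_j^\dagger a_j$ with $w_j\ne\varepsilon$, replace $w_j^\dagger$ by $\tilde w_j^\dagger$.

An interval replaced by the last two clauses is a maximal interval of unexposed items of $b'$. Its items determine $j$, and its left neighbour determines the clause. So $\tau$ is well defined. It preserves $\mu$ and commutes with reversal.

No occurrence in the last two clauses crosses a junction of $v'$. Otherwise the two items next to the junction would both be exposed, and these occurrences have no two adjacent exposed items. Hence $\tau$ preserves the equations of $v'$.

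Put $v_y=\tau(v'_y)$, so that $v'\to v$. In $\hat u[b']$ the items of $b'$ occur only in the substituted copies. Therefore $v$ extends $\hat u[b]$. $\square$

**Lemma IV.2.** If $u$ is irreducible, every factor of $u$ longer than $2N+1$ has an occurrence that crosses a junction.

*Proof.* Consider the points $(x,i)$ with $0\le i\le|u_x|$. For each equation $(x,y,z)$, link $(x,i)$ with $(z,i)$, and link $(y,i)$ with $(z,|u_x|+i)$. Mark every point that is connected by links to an endpoint of some word.

A *segment* is an interval between consecutive marked points. Links carry segments onto segments, and so divide the segments into classes. All segments of a class carry the same word. The mirror map $(x,i)\mapsto(\bar x,|u_x|-i)$ preserves links and endpoints, so it permutes the classes.

Suppose that a class carries a word $w$ longer than $2N+1$. We form a template as follows.

- If the class differs from its mirror, put $b=w$. Replace its segments by $\Box$ and their mirrors by $\Box^\dagger$.
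- Otherwise $w$ is a palindrome, say $w=bab^\dagger$ with $|a|\le1$. Replace the segments of the class by $\Box\,a\,\Box^\dagger$.

The template $\hat u$ satisfies every equation of $u$. Moreover $u=\hat u[b]$ and $|b|>N$.

Choose $b'$ with the profile of $b$ and $|b'|\le N$. By admissibility, $b$ uses only infinite colours, and hence so does $b'$. We may thus take the items of $b'$ pairwise distinct and absent from $u$. Then $\hat u[b']$ satisfies (R1) and (R2), and it satisfies (R3) by Lemma IV.1. It is shorter than $u$, a contradiction.

So every occurrence longer than $2N+1$ has a marked point strictly inside it. Follow links from this point to an endpoint, carrying the occurrence along. A step from $u_x$ or $u_y$ into $u_z$ is always possible. A step back is possible unless the occurrence crosses the junction. An endpoint cannot lie strictly inside an occurrence, so some step fails. $\square$

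### C. Periodic factors

Fix $q\ge1$. A *run* of a word is a maximal occurrence of period $q$ that has length at least $2q$. Distinct runs overlap in fewer than $q$ items, since otherwise their union would have period $q$.

A run that touches or crosses a junction contains the $q$ items before it or the $q$ items after it. So there are at most two such runs for each equation.

Let $w=w_1pw_2$, where $|p|=q$ and $p$ lies in a run. *Doubling* replaces $w$ by $w_1ppw_2$. It has three properties.

- The result depends only on the run, since shifting $p$ by one position within the run gives the same word.
- It lengthens this run by $q$, keeps the lengths of the other runs, and creates no run. Indeed, call a factor of length $q+1$ good if its two ends agree. Runs correspond to maximal sequences of at least $q$ consecutive good factors. Doubling inserts $q$ good factors into one such sequence.
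- Doublings in different runs commute, since they can be performed on disjoint factors.

A doubling can be undone in any run of length at least $3q$. Thus we may independently give each run a new length, provided that it is at least $2q$ and congruent to the old one modulo $q$.

Let $e=|S|!$, so that $e\ge2$ and $s^{k+e}=s^k$ for all $s\in S$ and $k\ge e$. Let $m$ be a positive multiple of $e$. An *$m$-stretch* is a map $g:\mathbb N\to\mathbb N$ such that, for every $r$,

$$g(r)=r\quad\text{or}\quad\big(r,g(r)\ge mq\ \text{ and }\ g(r)\equiv r \pmod{mq}\big).$$

For a family $v$, let $v^g$ be obtained by giving every run of length $r$ the length $g(r)$.

A run that crosses a junction is divided by it into parts of lengths $r_1$ and $r_2$. Let $Z(v)$ consist of all the resulting numbers $r_1$, $r_2$ and $r_1+r_2$. Then $|Z(v)|\le6n^3$, and each member that is at least $2q$ is the length of a run of $v$.

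A map is *additive on $Z$* if it preserves all equalities $r_1+r_2=r_3$ between members of $Z$.

**Lemma IV.3.** If an $m$-stretch $g$ is additive on $Z(v)$, then $v^g$ is a family and $v\to v^g$.

*Proof.* The construction commutes with reversal. Changing one run replaces a power $p^k$ by $p^{k'}$, where $k,k'\ge e$ and $k\equiv k'\pmod e$. This preserves $\mu$.

Let $v_xv_y=v_z$. A run of $v_z$ that does not cross the junction is a run of $v_x$ or $v_y$. The other runs of $v_x$ and $v_y$ are exactly the parts of crossing runs that have length at least $2q$. The lengths of shorter parts are fixed by $g$.

Changing $v_x$ and $v_y$ separately therefore gives a crossing run the length $g(r_1)+g(r_2)=g(r_1+r_2)$. Hence $v^g_xv^g_y=v^g_z$. $\square$

The next lemma is purely arithmetical. Its proof is in the Appendix.

**Lemma IV.4.** There is an elementary function $\kappa\ge2$, independent of $q$, with the following property. Let $R\subseteq\mathbb N$ satisfy $|R|\le d$ and $\max R\ge\kappa(d,m)q$. Then there is an injection $f:R\to\mathbb N$ such that

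1. $f(r)\le r$ for all $r\in R$, and $f(r)<r$ for some $r$;
2. for every $Z\subseteq\mathbb N$ with $|Z|\le d$, each of $f$ and $f^{-1}$ extends to an $m$-stretch that is additive on $Z$.

Put

$$d=2N+9n^3,\qquad K=\kappa(d,e),\qquad K'=\max\{K,\kappa(d,eK)\}.$$

**Lemma IV.5.** For every $q$, an irreducible family $u$ has no factor of period $q$ and length at least $Kq$.

*Proof.* Let $R$ be the set of lengths of runs of $u$. We first bound $|R|$.

At most $2n$ runs are prefixes or suffixes of their words. Take any other run of length at least $2N$, together with its two neighbouring items. By Lemma IV.2, this factor has an occurrence that crosses a junction. The middle of that occurrence is again a run, and it touches or crosses the junction. Hence

$$|R|\le2N+2n+2n^3\le d.$$

Suppose that $\max R\ge Kq$. Take $f$ from Lemma IV.4 with $m=e$, and extend it to a stretch $g$ that is additive on $Z(u)$. The family $u'=u^g$ is shorter than $u$. It satisfies (R1) by Lemma IV.3, and it clearly satisfies (R2).

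Let $v'$ extend $u'$. Extend $f^{-1}$ to a stretch $g'$ that is additive on $Z(v')$. Then $v'\to(v')^{g'}$. On $X$, the stretch $g'$ restores the original length of every run, so $(v')^{g'}$ extends $u$. Thus (R3) holds, contradicting irreducibility. $\square$

Call a family *$(\ell,k)$-sparse* if, within each of its words, distinct occurrences of the same factor of length $\ell$ start more than $\ell/k$ apart. Two such occurrences at distance $q$ give a factor of period $q$ and length $\ell+q$. By Lemma IV.5, an irreducible family is therefore $(\ell,K)$-sparse for every $\ell$.

Witnesses can be made sparse too.

**Lemma IV.6.** Let $u$ be irreducible. Let $u'$ be a family on $X$ whose factors of length at most $\ell$ are factors of $u$. For every extension $v^0$ of $u'$ there is an $(\ell,K')$-sparse extension $v'$ of $u'$ with $v^0\to v'$.

*Proof.* Choose a shortest extension $v'$ of $u'$ with $v^0\to v'$. Suppose that it is not sparse. Then for some $q\le\ell/K'$ it has a run of length $r_0\ge K'q$.

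Apply Lemma IV.4 to $R=Z(v')\cup\{r_0\}$ with $m=eK$. Extend $f$ by the identity. This gives a stretch $g$ that is additive on $Z(v')$.

The stretch increases no number. It decreases some member of $R$ that is at least $eKq$, and this member is the length of a run. So $(v')^g$ is shorter than $v'$.

Since $Kq\le\ell$, Lemma IV.5 shows that all runs of $u'$ are shorter than $Kq$. Their lengths are fixed by $g$, so $(v')^g$ still extends $u'$. By Lemma IV.3, this contradicts the choice of $v'$. $\square$

### D. Comparing two scales

Fix a family $v$ and a *scale* $\ell\ge2$. A word of $v$ is *long* if its length is at least $\ell$, and *short* otherwise. Write $\mathrm{pre}(w)$ and $\mathrm{suf}(w)$ for the prefix and suffix of length $\ell$.

Let $\Delta$ consist of $\mathrm{pre}(v_x)$ and $\mathrm{suf}(v_x)$ for all long $v_x$. It is closed under reversal and has at most $2n$ members.

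A *$\Delta$-word* is a word that begins and ends with members of $\Delta$. A *block* is a $\Delta$-word with exactly two occurrences of members of $\Delta$. The head and tail of a block $b$ are defined by

$$b=\mathrm{hd}(b)\,\mathrm{suf}(b)=\mathrm{pre}(b)\,\mathrm{tl}(b). \tag{2}$$

Consecutive occurrences of members of $\Delta$ in a $\Delta$-word $w$ delimit its blocks $b_1,\dots,b_k$, where $k\ge0$. Consecutive blocks overlap in $\ell$ items, and

$$w=\mathrm{hd}(b_1)\cdots\mathrm{hd}(b_k)\,\mathrm{suf}(w). \tag{3}$$

Let $(x,y,z)$ be an equation with $v_z$ long. Its *junction word* is $J=J_1J_2$, where

$$J_1=\begin{cases}\mathrm{suf}(v_x)&\text{if }v_x\text{ is long},\\ v_x&\text{otherwise},\end{cases}\qquad
J_2=\begin{cases}\mathrm{pre}(v_y)&\text{if }v_y\text{ is long},\\ v_y&\text{otherwise}.\end{cases}$$

This is a $\Delta$-word of length at most $2\ell$. The blocks of $v_z$ are those of $v_x$ if it is long, then those of $J$, then those of $v_y$ if it is long.

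Put $c=2nK'$. If $v$ is $(\ell,K')$-sparse, a factor of length at most $2\ell$ contains at most $K'$ occurrences of each member of $\Delta$. Hence

$$\text{a factor of }v\text{ that is a }\Delta\text{-word of length at most }2\ell\text{ has fewer than }c\text{ blocks.} \tag{4}$$

The *kind* of a block $b$ records $\mathrm{pre}(b)$, $\mathrm{suf}(b)$, $\mu(\mathrm{hd}(b))$, $\mu(\mathrm{tl}(b))$, and whether $b$ is a palindrome. There are at most $8n^2|S|^2$ kinds.

Let $P$ be a set of words closed under reversal. A map $\theta:P\to D^*$ is *faithful* if it preserves $\mu$, commutes with reversal, and preserves every equality between two products of at most $c$ members of $P$.

**Lemma IV.7.** Let $v$ be $(\ell,K')$-sparse. Let $\mathcal B$ and $P$ be closed under reversal and satisfy the following.

- $\mathcal B$ is a set of blocks. It contains the blocks of all junction words, and a block of every kind that occurs in $v$.
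- $P$ contains $\Delta$, the short words of $v$, and the members of $\mathcal B$ with their heads and tails.

For every faithful $\theta$ on $P$ there is a family $v^\theta$ with $v\to v^\theta$ and the following values. If $v_x$ is short, then $v^\theta_x=\theta(v_x)$. If $v_x$ is long and its blocks $b_1,\dots,b_k$ lie in $\mathcal B$, then

$$v^\theta_x=\theta(\mathrm{hd}\,b_1)\cdots\theta(\mathrm{hd}\,b_k)\,\theta(\mathrm{suf}\,v_x). \tag{5}$$

*Proof.* For each block $b$ of $v$, choose $\rho(b)\in\mathcal B$ of the same kind. Take $\rho(b)=b$ for $b\in\mathcal B$, and require $\rho(b^\dagger)=\rho(b)^\dagger$. This is possible because the kind of $b$ determines that of $b^\dagger$ and records whether $b=b^\dagger$.

For a $\Delta$-word $w$ that is a factor of $v$, with blocks $b_1,\dots,b_k$, put

$$H(w)=\theta(\mathrm{hd}\,\rho(b_1))\cdots\theta(\mathrm{hd}\,\rho(b_k)),\qquad F(w)=H(w)\,\theta(\mathrm{suf}\,w).$$

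By (3), $\mu(F(w))=\mu(w)$. Applying $\theta$ to (2) for each $\rho(b_i)$, from right to left, gives

$$F(w)=\theta(\mathrm{pre}\,w)\,\theta(\mathrm{tl}\,\rho(b_1))\cdots\theta(\mathrm{tl}\,\rho(b_k)). \tag{6}$$

Since $\mathrm{hd}(b^\dagger)=\mathrm{tl}(b)^\dagger$, it follows that $F(w^\dagger)=F(w)^\dagger$.

Define $v^\theta_x=F(v_x)$ for long words and $v^\theta_x=\theta(v_x)$ for short words. It remains to check each equation $(x,y,z)$. If $v_z$ is short, faithfulness suffices.

Let $v_z$ be long. By (3), (4) and faithfulness,

$$F(J)=\theta(J_1)\theta(J_2).$$

Put $G=H(v_x)$ if $v_x$ is long, and $G=\varepsilon$ otherwise. In both cases $G\,\theta(J_1)=v^\theta_x$.

- If $v_y$ is short, then $F(v_z)=G\,F(J)=v^\theta_xv^\theta_y$.
- If $v_y$ is long, then $\mathrm{suf}(J)=J_2$, so $H(J)=\theta(J_1)$. Hence $F(v_z)=G\,H(J)\,F(v_y)=v^\theta_xv^\theta_y$. $\square$

*Proof of Theorem IV.3.* Let $u$ be irreducible.

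**Pieces at one scale.** For $\ell\ge2N+1$, let $\mathcal B_\ell$ be the set of blocks of the junction words of $u$ at scale $\ell$.

Every block of $u$ lies in $\mathcal B_\ell$. Indeed, it is longer than $2N+1$, so by Lemma IV.2 it has an occurrence crossing the junction of some equation $(x,y,z)$. This occurrence is a block of $u_z$ that lies in neither $u_x$ nor $u_y$. So it is a block of the junction word.

Let $P_\ell$ consist of $\Delta$, the short words of $u$, and the members of $\mathcal B_\ell$ with their heads and tails. These are factors of $u$ of length at most $2\ell$. By (4), their number is at most

$$p=3n+3n^3c.$$

Put also

$$p'=p+3n+3(n^3c+pc+16n^2|S|^2).$$

**Types of scales.** Enumerate $P_\ell$ as $w_1,\dots,w_k$. Begin with the words $u_x$ of length at most one, in an order independent of $\ell$.

A *diagram* is a set of conditions on unknown words $\xi_1,\dots,\xi_{p'}$. Each condition is $\mu(\xi_i)=s$, or $\xi_i^\dagger=\xi_j$, or an equality between two products of at most $c$ unknowns.

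The *type* of $\ell$ records $k$, the sign of $|w_i|-\ell$ for each $i$, and the set of diagrams that have a solution with $\xi_i=w_i$ for all $i\le k$. The number of possible types is at most some $T$ that is elementary in $n$ and $|S|$.

Let $\ell_i=(2N+1)(8nK)^i$. We claim that every word of $u$ is shorter than $\ell_T$, which proves the theorem.

Suppose not. Two scales $\ell>\ell'$ among $\ell_0,\dots,\ell_T$ have the same type. Matching the enumerations gives a bijection $\theta:P_\ell\to P_{\ell'}$ with the following properties.

- **(a)** $\theta$ is faithful and fixes every $u_x$ of length at most one.
- **(b)** The numbers $|w|-\ell$ and $|\theta(w)|-\ell'$ have the same sign.
- **(c)** $\theta^{-1}$ extends to a faithful map on every reversal-closed superset of $P_{\ell'}$ with at most $p'$ members.

For (c), take the diagram of all conditions that the superset satisfies. It has a solution over $P_{\ell'}$, and hence has one over $P_\ell$.

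Let $u'=u^\theta$ be given by Lemma IV.7. It satisfies (R1) and (R2). We show that it is shorter than $u$ and satisfies (R3).

**The family $u'$ is shorter.** A long word $u_x$ contains at most $2nK|u_x|/\ell$ occurrences of members of $\Delta$, by sparseness. This number is the number of factors in (5).

Each of these factors has length at most $\ell'$. Indeed, $\theta$ maps $\Delta$ to words of length $\ell'$, and it maps blocks to words of length at most $2\ell'$. Since $\ell\ge8nK\ell'$, we get

$$|u'_x|\le|u_x|/4.$$

There is a long word, so we save at least $3\ell/4$. By (b), the short words grow by at most $n\ell'\le\ell/8$ in total.

**Lifting a witness.** Let $u_x$ be long, with blocks $b_1,\dots,b_k$. By (2), (5) and (6), the word $u'_x$ begins with $\theta(\mathrm{pre}\,u_x)$ and ends with $\theta(\mathrm{suf}\,u_x)$. If $k\ge1$, it consists of

$$\theta(b_1),\dots,\theta(b_k),$$

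with consecutive words overlapping in exactly $\ell'$ items.

Thus every factor of $u'$ of length at most $\ell'$ lies in a member of $P_{\ell'}$, and so is a factor of $u$. By Lemma IV.6, it suffices to verify (R3) for an $(\ell',K')$-sparse extension $v'$ of $u'$.

Consider $v'$ at scale $\ell'$, with its set $\Delta'$. This set contains $\theta(\Delta)$. So for each $b\in\mathcal B_\ell$, the word $\theta(b)$ is a $\Delta'$-word. It is a factor of $u'$ of length at most $2\ell'$, and by (4) it has fewer than $c$ blocks.

Let $\mathcal B'$ consist of

- the blocks of the junction words of $v'$,
- the blocks of the words $\theta(b)$ for $b\in\mathcal B_\ell$, and
- one block of each kind occurring in $v'$, together with its reversal.

Let $P'$ consist of $P_{\ell'}$, $\Delta'$, the short words of $v'$, and the members of $\mathcal B'$ with their heads and tails. Then $|P'|\le p'$. By (c), $\theta^{-1}$ extends to a faithful map $\eta$ on $P'$. Lemma IV.7 gives a family $v=(v')^\eta$ with $v'\to v$.

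We check that $v$ extends $u$. If $u_x$ is short at scale $\ell$, then $u'_x$ is short at scale $\ell'$, and $v_x=\eta(\theta(u_x))=u_x$.

If $u_x$ is long, the blocks of $u'_x$ are those of $\theta(b_1),\dots,\theta(b_k)$, in this order. They all lie in $\mathcal B'$. The heads of the blocks of $\theta(b_i)$ have product $\theta(\mathrm{hd}\,b_i)$, and there are fewer than $c$ of them. By faithfulness, their images under $\eta$ have product $\mathrm{hd}(b_i)$. So (5) and (3) give

$$v_x=\mathrm{hd}(b_1)\cdots\mathrm{hd}(b_k)\,\mathrm{suf}(u_x)=u_x.$$

Hence $u'$ is a shorter reduct of $u$, a contradiction. $\square$

### E. Entailment between pure formulae

*Proof of Theorem IV.2.* Rename the bound variables apart and drop the quantifiers of $\varphi$. Write $\psi=\exists\bar y.\,\chi$ with $\chi$ quantifier-free. Choose $\mu$ to recognize all regular constraints of the input.

Let $\sigma$ satisfy $\varphi\land\lnot\psi$. Call a literal *outer* if it occurs in $\varphi$ or is a disequation of $\psi$. Outer literals have no bound variables. Form a family $u$ from the following words and their reversals.

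- Take $\varepsilon$, the constants, and the values of the free variables.
- Take the values of all subterms of outer literals.
- If the two sides of an outer equation or disequation have different values, take a witness. Either the values are $waw'$ and $wbw''$ with distinct items $a,b$, or they are $w$ and $waw'$. Include these pieces and their partial products.

Let $X$ index this family. Obtain $Y$ by adding an index and a mirror index for each subterm of $\chi$. Then $n$ is linear in the size of the input.

Let $u'$ be the reduct given by Theorem IV.3, and read an assignment $\sigma'$ from it. By (R2), it keeps $\varepsilon$, the constants and all single items. An equality between two words of $u$ is an equation with an empty factor, so (R1) preserves it. It follows by induction that $u'$ gives each subterm of an outer literal its value under $\sigma'$.

Equalities, $\mu$-values and witnesses of inequality are all preserved. So every outer literal keeps its truth value, and $\sigma'$ satisfies $\varphi$.

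Suppose that $\sigma'$ satisfies $\psi$. The values of the subterms of $\chi$ give an extension $v'$ of $u'$. By (R3), there is an extension $v$ of $u$ with $v'\to v$. Read the values of $\bar y$ from $v$. Item variables receive single items, because $\mu$ is preserved.

Every true equation or regular constraint of $\chi$ remains true, and its disequations are outer. So $\sigma$ satisfies $\psi$, a contradiction. Hence $\sigma'$ is a counterexample of elementary size.

To decide the entailment, enumerate the assignments of this size up to colour-preserving permutations that fix the constants. For each assignment, evaluate the outer literals. What remains of $\chi$ has no disequations. By a renaming, it has a solution if and only if it has one over the items already present together with one item of each colour. Fact II.1 decides this. $\square$

Lemma IV.1 also eliminates universal quantifiers from the consequent. The details are in the Appendix.

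**Corollary IV.1.** Suppose that every colour is infinite. Let $\varphi$ be a pure formula. Let $\psi$ be built from equations and regular constraints by $\land,\lor,\exists,\forall$. Then $\varphi\vDash\psi$ is decidable. In particular, the positive theory of $D^*$ with concatenation, reversal and regular constraints is decidable.

### F. Entailment between assertions

*Proof of Theorem IV.1.* We may assume that $\varphi$ is one symbolic heap without quantifiers. Let $V$ consist of $\mathbf{nil}$, $\#$, the constants, the free item variables, and one new item variable for each points-to atom of $\varphi$.

**Shapes.** A *shape* consists of an equivalence relation on $V$, whose classes are called *names*, and a set of *edges*. An edge is a *cell* $(a,\delta)$ or a *chain* $(a,b,\delta)$. Here $a,b$ are names and $\delta$ is a new sequence variable. Different edges have different sources $a$.

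Let $\mathrm{Ok}$ be the pure formula stating that

- members of $V$ are equal exactly when they have the same name;
- every source has the address colour and differs from $\mathbf{nil}$ and $\#$;
- $|\delta|\ne2$ for cells, and $|\delta|\ge1$ for chains.

A heap *realizes* the shape under $\sigma\vDash\mathrm{Ok}$ if it is a disjoint union of one part for each edge. A cell $(a,\delta)$ contributes $a\mapsto\delta$. A chain $(a,b,\delta)$ with $\sigma(\delta)=d_1\cdots d_k$ contributes $k$ distinct cells $l_i\mapsto l_{i+1}d_i$. Here $l_1=\sigma(a)$ and $l_{k+1}=\sigma(b)$, and the *inner* addresses $l_2,\dots,l_k$ lie outside $\sigma(V)$.

Every model of $\varphi$ realizes a shape. Give each new variable of $V$ the first item stored by its points-to atom, if there is one. That atom becomes a chain if it stores two items, and a cell otherwise. Divide each list at the addresses in $\sigma(V)$.

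**Matchings.** Fix a shape and a symbolic heap with atoms $A_1,\dots,A_m$. A *matching* makes two choices, each of which contributes literals.

First, it subdivides the chains by at most $m$ cuts. The cuts receive new names from $z_1,\dots,z_m$, which are item variables. A subdivided chain contributes $\delta==\delta_0\circ\cdots\circ\delta_k$, with regular constraints making the new variables $\delta_i$ nonempty.

Second, it distributes all the resulting edges among the atoms, in one of the following ways.

| Atom | Edges received | Literals contributed |
|---|---|---|
| $x\mapsto t$ | a cell $(a,\delta)$ | $x==a,\ t==\delta$ |
| $x\mapsto t$ | a chain $(a,b,\delta)$ | $x==a,\ t==b\circ\delta$, and $\delta$ has length one |
| $\mathtt{ls}(x,y,t)$ | none | $x==y,\ t==\varepsilon$ |
| $\mathtt{ls}(x,y,t)$ | chains $(a_{i-1},a_i,\delta_i)$ for $1\le i\le k$, with $a_0,\dots,a_k$ distinct | $x==a_0,\ y==a_k,\ t==\delta_1\circ\cdots\circ\delta_k$ |

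Suppose that $h$ realizes the shape. We claim that $h$ satisfies $A_1*\cdots*A_m$ exactly when the literals of some matching hold, with each $z_i$ equal to the address at its cut.

Sufficiency follows from the table, since distinct names then have distinct values.

For necessity, let $h=h_1\uplus\cdots\uplus h_m$ be the splitting. Cut at every inner address that is the first address of some $h_j$. Any other inner address lies in a list $h_j$ and has a predecessor in that list. The only two-item cell pointing to it is its predecessor in the chain. So each subdivided chain lies in one $h_j$, and a list that enters it traverses all of it. This gives a matching and proves the claim.

For $\varphi$ no cuts are needed, because its item terms lie in $V$.

**Translation.** Let $\varphi^\circ$ be the conjunction of $\mathrm{Ok}$, the pure part of $\varphi$, and the disjunction over its matchings without cuts.

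Let $\psi^\circ$ be a disjunction over the symbolic heaps of $\psi$ and their matchings. Each disjunct conjoins the pure part with the literals of the matching. It existentially quantifies the original bound variables and the new variables $\delta_i$. The $z_i$ remain free.

The literals of a matching equate every anchored term with a name, by induction on Definition III.3. Fix such a name for each anchored term. Replace each disequation between anchored terms by true if the names differ, and by false otherwise. Now $\psi^\circ$ is positive, and no $z_i$ occurs in a disequation.

We show that $\varphi\vDash\psi$ if and only if, for every shape,

$$\varphi^\circ\land\bigwedge_i(z_i\text{ has the address colour})\ \vDash\ \psi^\circ. \tag{7}$$

Assume (7), and take a model of $\varphi$ with a shape that it realizes. Give the $z_i$ distinct locations that occur in no other value and are not constants. By (7), some disjunct of $\psi^\circ$ has witnesses. Their lengths determine the cuts.

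Rename the value of each $z_i$ to the address at its cut. This fixes the other free variables and preserves equations, regular constraints and lengths. By the claim, the model satisfies $\psi$.

Conversely, let $\sigma$ be a counterexample to (7). Realize the shape by a heap $h$ whose inner addresses occur in no value and are not constants. Then $(\sigma,h)$ satisfies $\varphi$.

If it satisfied $\psi$, then $\psi^\circ$ would hold with the $z_i$ equal to the cut addresses. Renaming these addresses to the values $\sigma(z_i)$ would give $\sigma\vDash\psi^\circ$, which is false. So $(\sigma,h)$ is a countermodel.

The numbers of shapes and matchings are at most exponential in a polynomial of the input size. The size of $h$ is linear in that of $\sigma$ and the shape. Theorem IV.2 now gives both conclusions. $\square$

## V. Undecidable fragments

Neither assumption of Theorem IV.1 can be dropped.

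**Theorem V.1.** Entailment between assertions with spatial part $\mathbf{emp}$ is undecidable in each of the following settings.

1. Some colour is finite. Neither disequations nor reversal are used.
2. There is one colour, and the consequent may have disequations between a bound item variable and constants. Neither regular constraints nor reversal are used.
3. There is one colour, and the consequent may have disequations between a bound sequence variable and constant words. Reversal is used, but item variables and regular constraints are not.

*Proof.* **1.** We reduce from the halting problem for two-counter machines started with zero counters [25]. Let $C$ be a finite colour, fix $a\in C$, and let $O$ be the address colour. Encode a configuration with instruction $i$ and counters $c_1,c_2$ by the colour word

$$O\,C^i\,O\,C^{c_1}\,O\,C^{c_2}.$$

Let $L$ describe the sequences of configurations that begin with the initial one, end with the halting instruction, and always choose the next instruction correctly. This needs only zero tests, so $L$ is regular. The antecedent is $\alpha\in L$.

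The consequent says that $\alpha$ contains an item of $C\setminus\{a\}$, or that a counter is updated wrongly. The first alternative is a finite disjunction of equations.

For the second, fix a counter and a change $j\in\{-1,0,1\}$. Require $\alpha==\beta\gamma\delta\gamma'\zeta$, where $\gamma$ and $\gamma'$ are the fields of this counter in two consecutive configurations, the first of which prescribes the change $j$. A finite automaton can check this when the four boundaries are marked. By guessing its states at the boundaries, we express the condition with regular constraints on the five pieces. Require also

$$\exists\xi.\ \big(\gamma'a==\gamma\,a^{j+2}\xi\ \lor\ \gamma\,a^{j+1}==\gamma'a^2\xi\big).$$

For $\gamma,\gamma'\in a^*$, this says that $|\gamma'|\ne|\gamma|+j$. So the counterexamples are exactly the encodings of halting runs whose fields use only $a$.

**2.** Take patterns $\pi_1,\pi_2$ with disjoint variables, and let $\bar\beta$ list those of $\pi_2$. Consider

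$$\alpha==\pi_1\ \vDash\ (\exists\bar\beta.\ \alpha==\pi_2)\lor(\exists x\exists\gamma\exists\delta.\ \alpha==\gamma x\delta\land x\ne0\land x\ne1).$$

The last disjunct fails exactly for binary $\alpha$. So the entailment is valid exactly when the language of $\pi_1$ is included in that of $\pi_2$. Apply Fact II.3.

**3.** Take distinct items $a,b,c,d$ and the code $E(0)=abc$, $E(1)=abd$. Extend $E$ to patterns by keeping the variables. Call a word *aligned* if it is empty, or begins with $a$ and ends with $c$ or $d$. Existentially quantified equations express this.

The antecedent says that $\alpha==E(\pi_1)$ with all variables of $\pi_1$ aligned. The consequent is the disjunction of three statements.

- $\alpha==E(\pi_2)$ for some aligned values of the variables of $\pi_2$.
- $\alpha$ has a factor $\gamma$ with $\gamma==\gamma^\dagger$ that differs from $\varepsilon,a,b,c,d$.
- $\alpha$ has a factor in $\{a,b,c,d\}^2\setminus\{ab,bc,bd,ca,da\}$.

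In a code word, items at distance one or two are different. So it has no palindromic factor of length at least two, and it falsifies the last two statements.

Conversely, suppose that these two statements fail. Every item is a palindrome, so $\alpha\in\{a,b,c,d\}^*$. Every aligned factor of $\alpha$ is then a code word. Since $E$ is injective, the entailment again expresses pattern inclusion. $\square$

**Corollary V.1.** For a fixed colouring as in Section II, entailment between assertions with positive consequents is decidable if and only if every colour is infinite.

## VI. Conclusion

We have given a decision procedure for a class of assertions that contains Reynolds's list reversal invariant. When all colours are infinite and the consequent is positive, it handles

- list segments with contents, and cells of variable length;
- arbitrary equations with concatenation and reversal, and regular constraints;
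- existential quantifiers over pointers, items and sequences on both sides.

A finite colour or unrestricted disequations make the problem undecidable.

The following problems remain open.

- Determine the exact complexity. Our bound is a tower of several exponentials.
- Extend the result to doubly linked lists and to lists of variable-length blocks.
- Find a complete proof system for these entailments.

## Appendix

*Proof of Lemma IV.4.* Write $R=\{r_1,\dots,r_k\}$ and $r_i=a_iq+\rho_i$ with $0\le\rho_i<q$. Write $x\approx y$ if $x=y$, or if $x,y\ge m$ and $x\equiv y\pmod m$.

Let $\Phi$ be the finite set of Presburger formulae

$$\exists x_{k+1}\cdots\exists x_{k+d}.\ \chi(x_1,\dots,x_{k+d}),$$

where $\chi$ is a conjunction of distinct atoms of the forms

$$x_i=x_j,\qquad x_i+x_j=x_h,\qquad x_i+x_j+1=x_h,\qquad x_i\approx t\quad(0\le t<2m).$$

Let $Q\subseteq\mathbb N^k$ consist of the tuples that satisfy exactly the same members of $\Phi$ as $(a_1,\dots,a_k)$. The componentwise minimal members of $Q$ form a finite set, by Dickson's lemma. This set is defined by a Presburger formula of size elementary in $d$ and $m$. By Fact II.2, its entries are smaller than an elementary bound $\kappa(d,m)\ge2$.

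If $\max R\ge\kappa(d,m)q$, the tuple $(a_i)$ is not minimal. Choose a different tuple $(a'_i)\in Q$ below it, and put

$$f(r_i)=a'_iq+\rho_i.$$

This map is injective, because $\Phi$ tests equality of coordinates. It satisfies condition 1.

For condition 2, divide the members of $Z\setminus R$ by $q$ as well. The atoms true of all the quotients give a member of $\Phi$ that $(a_i)$ satisfies. So $(a'_i)$ satisfies it too. Use its witnesses as new quotients, keep the remainders, and fix all numbers outside $R\cup Z$.

The atoms with $\approx$ make this map an $m$-stretch. An equality $r+r'=r''$ amounts to a condition on the remainders and an equality between the quotients with a carry of zero or one. Both are preserved, so the map is additive on $Z$.

Exchanging $(a_i)$ and $(a'_i)$ proves the statement for $f^{-1}$. $\square$

*Proof of Corollary IV.1.* Replace item variables by sequence variables, guarded by the regular constraint of length one or by its complement. Put $\psi$ in prenex form, and drop the quantifiers of $\varphi$. Let $C_0$ be the set of constants of the input.

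For a finite set $F\subseteq D\setminus C_0$, an *$F$-formula* is a pure formula without disequations that has constants in $C_0\cup F$. Its regular constraints refer to the finer colouring in which each item of $F$ is a colour of its own.

We construct $F$ and an $F$-formula $\psi^F$ that agrees with $\psi$ on all assignments over $D\setminus F$. The construction is by induction on the quantifier prefix. For a quantifier-free formula, take $F=\varnothing$.

Let $\psi=Q\beta.\,\chi$, with $\chi^F$ already constructed, and fix an assignment over $D\setminus F$. Any value of $\beta$ can be moved off $F$ by a permutation that preserves the original colours and fixes $C_0$ and the assignment. So the quantifier may be restricted to $(D\setminus F)^*$.

If $Q=\exists$, take

$$\exists\beta.\ \beta\in(D\setminus F)^*\land\chi^F.$$

Let $Q=\forall$. Choose $\mu$ for $\chi^F$ and the finer colouring. Let $X$ index $\varepsilon$ and the constants and free variables of $\chi^F$. Let $Y$ also index its subterms, with mirror indices throughout. This determines $N$.

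Choose a set $F'$, disjoint from $C_0\cup F$, with $N$ items of each original colour. We claim that, for assignments over $D\setminus(F\cup F')$,

$$\forall\beta\in(D\setminus F)^*.\ \chi^F\quad\Longleftrightarrow\quad\bigwedge_{b'\in(F')^*,\ |b'|\le N}\chi^F[b'/\beta].$$

The forward implication is immediate. For the converse, let $b\in(D\setminus F)^*$. There is a word $b'$ of length at most $N$ with the profile of $b$. Its colours are infinite, so its items can be chosen pairwise distinct in $F'$.

Apply Lemma IV.1 to the template that has $\Box$ for $\beta$ and the given values elsewhere. The witnesses for $\chi^F[b'/\beta]$ lift to witnesses for $\chi^F[b/\beta]$, as in the proof of Theorem IV.2. This proves the claim. Its right side is an $(F\cup F')$-formula, which completes the induction.

Finally, any counterexample to $\varphi\vDash\psi$ can be moved off $F$. So it suffices to decide $\varphi\vDash\psi^F$ with all free variables constrained to $(D\setminus F)^*$.

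The proof of Theorem IV.2 applies to this entailment. In the family constructed there, the items of $F$ occur only as words of length one. That family is therefore admissible, which is all that Theorem IV.3 requires. $\square$
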